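# Dimension-free error bounds for ReLU neural networks on Sobolev balls, and a phase transition at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weights a ReLU network needs to approximate the functions in the unit ball of $W^{n,p}((0,1)^d)$, $1<p<\infty$, to a small accuracy $\varepsilon$. All constants are independent of $d$, and the architecture may depend on the function.

For $p<2$ there is no curse of dimension. In every dimension, two hidden layers and $\exp(C\varepsilon^{-p/(n-s)}\log^2(1/\varepsilon))$ weights suffice for accuracy $\varepsilon$ in $W^{s,p}$. Here $0\le s\le1$, $s<n$, and gradients of errors are measured by their Euclidean length. In high dimension, networks of any depth need $\exp(c\varepsilon^{-p/(n-s)})$ weights. If the errors of the first partial derivatives are summed in $\ell^p$ instead, the optimal size at fixed accuracy is linear in $d$.

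For $p\ge2$ and errors in $L^p$, we determine the logarithm of the optimal size up to constant factors once $d$ is large. At fixed accuracy it has order $\log d$ for $p=2$ and order $d^{1-2/p}\log d$ for $p>2$.

## 1 Introduction

Neural networks are mostly applied to functions of very many variables, such as image classifiers or solutions of high-dimensional partial differential equations. Their approximation theory on Sobolev spaces mostly concerns another regime, in which the dimension $d$ is fixed and the error $\varepsilon$ tends to zero.

That regime is by now well understood. Yarotsky [21] bounded the size of ReLU networks that approximate functions in $W^{n,\infty}$ uniformly. Gühring, Kutyniok and Petersen [8] treated balls of $W^{n,p}$ for all $p$, measured the error in $W^{s,p}$ with $0\le s\le 1$, and obtained $O(\varepsilon^{-d/(n-s)}\log(1/\varepsilon))$ weights. Optimal rates in Lebesgue norms were found later [15, 18, 20], as were nearly optimal rates in $W^{1,\infty}$ [19]. The constants in these results depend on $d$.

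### 1.1 Motivation: high dimension at a fixed accuracy

In [8, Section 5] it is pointed out that the bounds deteriorate exponentially with $d$. From a lower bound for $p=\infty$, the authors infer that the curse of dimension should not be expected to be avoidable in their setting, and they suggest adding structure such as invariances.

An asymptotic rate in $\varepsilon$ does not, however, say what a fixed accuracy costs when $d$ is large. We answer this question for the Sobolev balls of [8], with no added structure.

Two values of $p$ have been studied from this angle. For $p=\infty$, uniform approximation from linear information is intractable even for infinitely smooth functions [16]. For $p=2$, the cost at fixed accuracy is polynomial in $d$, with a degree that depends on the accuracy. See [12, 13] for approximation numbers of periodic Sobolev embeddings and [10] for random ReLU features.

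For $p<2$, the closest work that we know of comes from discrete Fourier analysis. Friedgut [7] showed that a Boolean function of bounded total influence is close to a function of boundedly many variables. Austin [2] and Bouyrie [5] proved continuous versions under $\ell^1$ bounds on the gradient. Kelman, Kindler, Lifshitz, Minzer and Safra [11], building on Bourgain and Kalai [4], showed that a Boolean function of total influence $I$ and constant variance is concentrated on $2^{O(I\log I)}$ Fourier coefficients. These results use first-order information only, and they do not approximate derivatives.

### 1.2 Our contribution

We show that the complexity is governed by the *effective dimension*
$$
D:=\min\Big\{d,\ d^{\max\{0,\,1-2/p\}}\,\varepsilon^{-\min\{p,2\}/(n-s)}\Big\}. \tag{1.1}
$$
For errors in $L^p$, that is $s=0$, and for small $\varepsilon$ and $d>\varepsilon^{-p/n}$, our bounds on the number of weights are as follows.

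| range | $D$ | necessary, at any depth | sufficient, with two hidden layers |
|---|---|---|---|
| $1<p<2$ | $\varepsilon^{-p/n}$ | $c\,e^{cD}$ | $(1/\varepsilon)^{CD}$ |
| $2\le p<\infty$ | $d^{1-2/p}\varepsilon^{-2/n}$ | $c\,(ed/D)^{cD}$ | $(ed/D)^{CD}$ |

The main result is the first row. For $p<2$, the dimension in the classical bound $\varepsilon^{-O(d)}$ can be replaced by a number that depends on the accuracy alone. Up to a logarithm, no smaller number works.

With one more logarithm, the same holds for $0<s\le 1$, $s<n$, if gradients of errors are measured by their Euclidean length. The trade-off between $n$ and $s$ found in [8] therefore has a dimension-free form. Uniformly in $d$, the best error attainable with $M$ weights is $(\log M)^{-(n-s)/p}$, up to powers of $\log\log M$.

For $p<2$, the $W^{1,p}$ norm used in [8] is stronger than the Euclidean one. In that norm we show that the optimal size at fixed accuracy grows exactly linearly in $d$.

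The proof for $p<2$ has three ingredients:

- a dimension-free Jackson inequality of arbitrary order;
- a sparsity estimate for Fourier spectra, which adapts the strategy of [4, 11];
- a use of the second hidden layer to convert $L^2$ estimates into $L^p$ estimates.

### 1.3 Outline

Sections 2 and 3 introduce the networks and the norms. Section 4 states the results, and Section 5 discusses them. Appendices A and B develop the analytic tools. The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

### 1.4 Notation

Throughout, $\Omega=(0,1)^d$, $n\in\mathbb N$, $1<p<\infty$ and $\bar p=\min\{p,2\}$. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $n,p,s$ and on auxiliary exponents. They never depend on $d$ or $\varepsilon$.

We write $|x|$ for the Euclidean norm and $|x|_q$ for the $\ell^q$ norm of a vector. For a set, $|A|$ is its measure or cardinality. We abbreviate the $L^q$ norm by $\|\cdot\|_q$, and $\|\nabla g\|_q$ is the $L^q$ norm of $|\nabla g|$. Finally, $\Delta_hg=g(\cdot+h)-g$, and $\mathbf e_i$ is the $i$-th unit vector.

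## 2 Neural networks

We use the networks of [8, Section 2]. A network with $L$ layers is a sequence $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ of real matrices and vectors. With $\varrho(t)=\max\{0,t\}$ and $x_0=x$, its realization is given by
$$
x_l=\varrho\big(A_l(x_0,\dots,x_{l-1})+b_l\big)\quad(1\le l<L),\qquad R_\varrho(\Phi)(x)=A_L(x_0,\dots,x_{L-1})+b_L .
$$
Its *number of weights* $M(\Phi)$ is the number of nonzero entries of all $A_l$ and $b_l$. The network is *standard* if layer $l$ reads only $x_{l-1}$. A three-layer network has two hidden layers.

Freezing some of the inputs does not increase the number of weights. A linear combination of realizations is a realization with at most the total number of weights. If all summands come from standard networks with $L$ layers, then so does the combination.

Our basic building block is the following.

**Remark 2.1.** For $m\in\mathbb N$, let $\mathsf c_m$ be the piecewise linear interpolant of $\cos(\pi t)$ at the points of $\mathbb Z/m$. It is even and satisfies $\mathsf c_m(t+1)=-\mathsf c_m(t)$. Its values and its derivative differ from those of $\cos(\pi t)$ by at most $C/m$.

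If $\xi\in\mathbb Z^d$, $Q\ge1$ and $|\xi|_1\le Q$, then $x\mapsto\mathsf c_m(\xi\cdot x)$ is realized on $\Omega$ by a standard two-layer network with at most $CmQ^2$ weights. Indeed, $2mQ+1$ neurons suffice, and each reads at most $Q$ inputs.

## 3 Sobolev spaces

As in [8], we set
$$
\|f\|_{W^{n,p}}^p=\sum_{|\beta|_1\le n}\|\partial^\beta f\|_{L^p(\Omega)}^p,\qquad \mathcal F_{n,d,p}=\{f\in W^{n,p}(\Omega):\|f\|_{W^{n,p}}\le1\}.
$$
Adding variables on which $f$ does not depend leaves the norm unchanged, so these classes grow with $d$. We also write
$$
\mathcal E(v)=\sum_{j}\|\partial_jv\|_p^p .
$$

### 3.1 Fractional Sobolev norms

Let $\|g\|_{0,p}=\|g\|_p$ and $\|g\|_{1,p}=\|g\|_p+\|\nabla g\|_p$. For $0<s<1$ we use the real interpolation norm
$$
\|g\|_{s,p}^p=\int_0^\infty\big(t^{-s}K(t,g)\big)^p\,\frac{dt}t,\qquad K(t,g)=\inf_v\big(\|g-v\|_p+t\|v\|_{1,p}\big).
$$
The function $K(\cdot,g)$ is nondecreasing, is at most $\min\{\|g\|_p,t\|g\|_{1,p}\}$, and satisfies $K(1,g)=\|g\|_p$. Hence, for $0\le s\le1$,
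$$
\|g\|_p\lesssim\|g\|_{s,p}\lesssim\|g\|_p^{1-s}\|g\|_{1,p}^s, \tag{3.1}
$$
$$
\|\Delta_hg\|_{L^p(\Omega\cap(\Omega-h))}\le2K(|h|,g)\lesssim|h|^s\|g\|_{s,p}. \tag{3.2}
$$

**Remark 3.1.** For $0<s<1$, the Sobolev–Slobodeckij norm of [8] is at most $C\|g\|_{s,p}$. To see this, integrate the $p$-th power of the first inequality in (3.2) against $|h|^{-d-sp}$ in polar coordinates, and use that the area of the unit sphere is bounded in $d$. Our upper bounds for $s<1$ thus also hold for the norms of [8].

## 4 Approximations with ReLU neural networks in high dimensions

Let $0\le s\le1$ and $s<n$. We denote by $\mathcal M_s(\varepsilon,d)$ the least $M$ such that every $f\in\mathcal F_{n,d,p}$ admits a network $\Phi$ with $M(\Phi)\le M$ and $\|f-R_\varrho(\Phi)\|_{s,p}\le\varepsilon$. The depth and the magnitude of the weights are unrestricted. Recall the effective dimension $D$ from (1.1).

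### 4.1 Upper complexity bounds

**Theorem 4.1.** Let $1<p<2$, $0\le s\le1$ and $s<n$. There is a constant $C=C(n,p,s)$ with the following property. For all $d\in\mathbb N$, $\varepsilon\in(0,1/2)$ and $f\in\mathcal F_{n,d,p}$, there is a standard three-layer network $\Phi$ with $\|f-R_\varrho(\Phi)\|_{s,p}\le\varepsilon$ and

1. $M(\Phi)\le\exp\big(CD\log(1/\varepsilon)\big)$ if $s=0$;
2. $M(\Phi)\le\exp\big(CD\log^2(1/\varepsilon)\big)$ if $s>0$.

Here $D=\min\{d,\varepsilon^{-p/(n-s)}\}$.

The next theorem concerns the $W^{1,p}$ norm of [8], in which the errors of the partial derivatives are summed in $\ell^p$.

**Theorem 4.2.** Let $1<p<2$ and $n\ge2$. There is a constant $C=C(p)$ with the following property. For all $d\in\mathbb N$, $\varepsilon\in(0,1/2)$ and $f\in\mathcal F_{n,d,p}$, there is a standard two-layer network $\Phi$ with
$$
\|f-R_\varrho(\Phi)\|_{W^{1,p}}\le\varepsilon\qquad\text{and}\qquad M(\Phi)\le d\,\exp(\varepsilon^{-C}).
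$$

**Theorem 4.3.** Let $2\le p<\infty$. There is a constant $C=C(n,p)$ with the following property. For all $\varepsilon\in(0,1/2)$, $d>\varepsilon^{-p/n}$ and $f\in\mathcal F_{n,d,p}$, there is a standard three-layer network $\Phi$ with
$$
\|f-R_\varrho(\Phi)\|_p\le\varepsilon\qquad\text{and}\qquad M(\Phi)\le(ed/D)^{CD},\qquad D=d^{1-2/p}\varepsilon^{-2/n}.
$$

### 4.2 Lower complexity bounds

**Theorem 4.4.** Let $1<p<\infty$, $0\le s\le1$ and $s<n$. There are $c,\varepsilon_0>0$, depending only on $n,p,s$, such that the following hold for all $d\in\mathbb N$ and $\varepsilon\in(0,\varepsilon_0)$.

1. If $p<2$, then $\mathcal M_s(\varepsilon,d)\ge c\,e^{cD}$.
2. If $p\ge2$, then $\mathcal M_s(\varepsilon,d)\ge c\,(ed/D)^{cD}$.
3. If $p<2$, then some $f\in\mathcal F_{n,d,p}$ requires more than $d/2$ weights for accuracy $\varepsilon$ in $\|\cdot\|_{W^{1,p}}$.

Combining the upper and lower bounds gives the phase transition and the dimension-free rate.

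**Corollary 4.5.**

1. Fix a sufficiently small $\varepsilon$ and let $d\to\infty$. Then $\log\mathcal M_0(\varepsilon,d)$ is bounded if $1<p<2$, has order $\log d$ if $p=2$, and has order $d^{1-2/p}\log d$ if $2<p<\infty$.
2. If $1<p<2$, $0\le s\le1$ and $s<n$, then for all large $M$,
$$
\Big(\frac1{\log M}\Big)^{\frac{n-s}p}\lesssim\ \sup_{d}\ \sup_{f\in\mathcal F_{n,d,p}}\ \inf_{M(\Phi)\le M}\|f-R_\varrho(\Phi)\|_{s,p}\ \lesssim\Big(\frac{(\log\log M)^2}{\log M}\Big)^{\frac{n-s}p}.
$$

## 5 Discussion and future work

- *Curse of dimension.* For $p<2$, the Sobolev norm forces the gradient to be compressible at a typical point, although the important coordinates may change from point to point. Theorem 4.1 shows that this alone removes the dependence on $d$. The resulting rate is slow, and by Theorem 4.4 it has to be. Like every tractability statement, ours refers to a specific norm, here the standard one used in [8].
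- *Choice of the architecture.* In contrast to [8], the connections depend on $f$. A bound independent of $d$ requires this, because a common architecture must read every input. Connecting all neighboring layers in Theorem 4.1 yields a common architecture, at the price of a factor $d$ and a larger $C$.
- *The power of depth.* In the settings of Theorems 4.1 and 4.3, two hidden layers attain the optimal order of $\log M$, up to the stated logarithms. Further layers cannot change the picture on this scale.
- *Remaining gaps.* For $p<2$ and $s=0$, one logarithm separates our exponents. It has the same origin as the logarithm that separates [11] from the Fourier–entropy conjecture. Theorem 4.2 is sharp in $d$, but we do not know the best power of $\varepsilon$ in it. We have not treated $p=1$, nor upper bounds for $p\ge2$ and $s>0$.

## Appendix A: Fourier analysis on the torus

Let $\mathbb T=\mathbb R/2\mathbb Z$, with its uniform probability measure. We call a function on $\mathbb T^d$ *even* if it is even in each variable, and we identify a function on $\Omega$ with its even extension. For even $v$, the $L^q$ norms of $v$, $\partial_jv$ and $\nabla v$ are the same on $\Omega$ and on $\mathbb T^d$. If $f\in W^{n,p}(\Omega)$ and $A$ is a set of at most $n$ indices, then the extension has the mixed derivative $\partial_Af=(\prod_{i\in A}\partial_i)f$ in $L^p(\mathbb T^d)$, again with unchanged norm.

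We write $E_i$ for averaging over $x_i$, so that
$$
\|v-E_iv\|_p\le\|\partial_iv\|_p. \tag{A.1}
$$
Fourier coefficients $\hat v(\xi)$ refer to the characters $e^{i\pi\xi\cdot x}$, and $\Pi_\Lambda$ is the Fourier projection onto $\Lambda\subset\mathbb Z^d$. The coefficients of a real even function are real and invariant under sign changes of the entries of $\xi$.

Fix $\alpha=1/(2n)$ and put
$$
\deg\xi=\sum_i|\xi_i|^\alpha,\qquad \omega(\xi)=\prod_i(1+|\xi_i|).
$$
Then $|\xi|_1\le(\deg\xi)^{1/\alpha}$, and $\xi$ has at most $\deg\xi$ nonzero entries. For $R\ge1$, the set $\Gamma_R=\{\xi:\deg\xi\le R\}$ satisfies
$$
|\Gamma_R|\le\min\Big\{(2R^{1/\alpha}+1)^d,\ \exp\big(CR\log(e+d/R)\big)\Big\}. \tag{A.2}
$$
For the second bound, take $t=\log(e+d/R)$ in the estimate $|\Gamma_R|\le e^{tR}\big(\sum_{k\in\mathbb Z}e^{-t|k|^\alpha}\big)^d\le e^{tR}(1+Ce^{-t})^d$, which is valid for $t\ge1$.

### A.1 A smoothing semigroup

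Let $T_\tau$ be the Fourier multiplier $e^{-\tau\deg\xi}$. Then $T_\tau v(x)=\mathbb E\,v(x+Z)$, where $Z_1,\dots,Z_d$ are independent copies of $\tau^{1/\alpha}Y/\pi$ and $Y$ is a standard symmetric $\alpha$-stable variable. Thus $T_\tau$ is positive, contracts every $L^q$, commutes with derivatives and preserves evenness.

The density $\phi$ of $Y$ is smooth and positive. Its series expansion at infinity [6, Section XVII.6] gives $\phi(y)\lesssim|y|^{-1-\alpha}$ and $|\phi'|\lesssim\phi$.

**Lemma A.1.** Let $0<\tau\le1$.

1. $\mathbb E\min\{|Z_1|,1\}^{1/n}\lesssim\tau$.
2. For bounded $v$ and $1<q<\infty$, we have $|\nabla T_\tau v|\lesssim\tau^{-1/\alpha}(T_\tau|v|^q)^{1/q}$ pointwise.
3. $|\xi|\lesssim\tau^{-1/\alpha}e^{\tau\deg(\xi)/2}$ for all $\xi\in\mathbb Z^d$.

*Proof.* Part 1 follows from $\mathbb P(|Z_1|>t)\lesssim\tau t^{-\alpha}$ and $\alpha<1/n$. Part 3 follows from $|\xi|\le(\deg\xi)^{1/\alpha}$.

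For part 2, differentiating the density of $Z$ gives $\partial_iT_\tau v(x)=\mathbb E[v(x+Z)\sigma_i]$. The $\sigma_i$ are independent, symmetric and bounded by $C\tau^{-1/\alpha}$. For a unit vector $a$, Khintchine's inequality bounds the $L^{q/(q-1)}$ norm of $\sum_i a_i\sigma_i$ by $C\tau^{-1/\alpha}$. Now apply Hölder's inequality. ∎

### A.2 Hypercontractivity

**Lemma A.2.**

1. For $1<q<2$ there is $t=t(q)$ with the following property. If $H\ge2$ and $\omega\le H$ on $\Lambda$, then $\|\Pi_\Lambda v\|_2\le H^t\|v\|_q$ for all complex-valued $v$.
2. For $1<p<2$ there is $c\in(0,2-p)$ such that $\|T_\tau v\|_{p+c\tau}\le\|v\|_p$ for all $0<\tau\le1$.

*Proof.* Let $2<q'<\infty$, and let $S_t$ be the multiplier $\omega(\xi)^{-t}$. We claim that for large $t=t(q')$ and real $v$,
$$
\|S_tv\|_{q'}\le\|v\|_2. \tag{A.3}
$$
By Minkowski's integral inequality, it suffices to treat $d=1$. Write $v=a+v_0$, where $a$ is the mean. By the Cauchy–Schwarz inequality, $\|S_tv_0\|_\infty\le b:=(q'-1)^{-1/2}\|v_0\|_2$ for large $t$. Since $S_tv_0$ has mean zero, convexity and Bonami's two-point inequality [3] give
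$$
\|a+S_tv_0\|_{q'}^{q'}\le\tfrac12\big(|a+b|^{q'}+|a-b|^{q'}\big)\le\big(a^2+(q'-1)b^2\big)^{q'/2}=\|v\|_2^{q'} .
$$

For part 1, take $q'=q/(q-1)$. Duality, applied to real and imaginary parts, gives $\|\Pi_\Lambda v\|_2\le H^t\|S_tv\|_2\le2H^t\|v\|_q$. Increase $t$ by one.

For part 2, note that $\omega(\xi)^\alpha\le e^{\deg\xi}$. By (A.3) and positivity, $T_{t_0}$ is therefore a contraction from complex $L^2$ to $L^4$ for some $t_0\ge1$. The operators $T_{iy}$, $y\in\mathbb R$, are unitary on $L^2$. By Stein's interpolation theorem, $T_\tau$ is a contraction from $L^2$ to $L^q$ with $1/q=1/2-\tau/(4t_0)$. Riesz–Thorin interpolation with the bound on $L^1$ finishes the proof. ∎

### A.3 Two summation estimates

The space $L^p$ has martingale type $\bar p$ [17]. This means that $L^p$-valued martingale differences $V_i$ satisfy
$$
\mathbb E\Big\|\sum_iV_i\Big\|_p^{\bar p}\lesssim\sum_i\mathbb E\|V_i\|_p^{\bar p}. \tag{A.4}
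$$
Scalar martingale differences are a special case. The second estimate is a standard step in Marcinkiewicz interpolation.

**Lemma A.3.** Let $1\le q_0<p<q_1<\infty$. If $\|e_l\|_{q}\le\mu_l^{1/q}$ for $q\in\{q_0,q_1\}$ and all $l\in\mathbb Z$, then
$$
\Big\|\sum_l2^l|e_l|\Big\|_p^p\lesssim\sum_l2^{lp}\mu_l .
$$

*Proof.* Put $a_l=2^{lp}\mu_l$. For $k\in\mathbb Z$, split the sum at $l=k$. Chebyshev's inequality bounds $2^{kp}\,|\{\sum_l2^l|e_l|>2^{k+1}\}|$ by
$$
\Big(\sum_{l>k}2^{-(l-k)(p/q_0-1)}a_l^{1/q_0}\Big)^{q_0}+\Big(\sum_{l\le k}2^{-(k-l)(1-p/q_1)}a_l^{1/q_1}\Big)^{q_1}.
$$
Sum over $k$ and use Young's convolution inequality. ∎

## Appendix B: Sobolev functions in high dimensions

### B.1 A Jackson inequality

The even extension of $f$ has kinks. The exponent $\alpha$ was chosen so small that they do not affect the following estimate. Set $\Theta=d^{\max\{0,1-2/p\}}$.

**Lemma B.1.** Let $f\in\mathcal F_{n,d,p}$ and $0<\tau\le1$.

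1. $\|(\mathrm{Id}-T_\tau)^nf\|_p\lesssim(\Theta\tau)^{n/\bar p}$.
2. If $p\le2$, then $\mathcal E\big((\mathrm{Id}-T_\tau)^{n-1}f\big)\lesssim\tau^{n-1}$.

*Proof.* **Step 1 (Reduction to coordinate differences).** Fix $v\in L^p(\mathbb T^d)$ and $h\in\mathbb R^d$. For uniformly random signs $\sigma\in\{\pm1\}^d$, put $V(\sigma)=v(\cdot+\sigma h/2)$, where $\sigma h=(\sigma_ih_i)_i$. Reveal the signs one at a time. The $i$-th martingale difference of $V$ has norm at most $\|\Delta_{h_i\mathbf e_i}v\|_p$. Also, $\|\Delta_{\sigma h}v\|_p=\|V(\sigma)-V(-\sigma)\|_p$. By (A.4) and the symmetry of $Z$,
$$
\mathbb E\|\Delta_Zv\|_p^{\bar p}\lesssim\sum_i\mathbb E\|\Delta_{Z_i\mathbf e_i}v\|_p^{\bar p}.
$$
We have $(T_\tau-\mathrm{Id})v=\mathbb E\Delta_Zv$, and differences commute. Iterating $k\le n$ times gives
$$
\|(\mathrm{Id}-T_\tau)^kv\|_p^{\bar p}\lesssim\sum_{i_1,\dots,i_k}\mathbb E\big\|\Delta_{Y_1\mathbf e_{i_1}}\cdots\Delta_{Y_k\mathbf e_{i_k}}v\big\|_p^{\bar p}, \tag{B.1}
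$$
where $Y_1,\dots,Y_k$ are independent copies of $Z_1$.

For a given tuple, let $A=\{i_1,\dots,i_k\}$. Each set $A$ arises from at most $n^n$ tuples. In each direction $i\in A$ we keep the shortest step and discard the others, at the cost of a factor $2$ each. Let $h_i$ be the minimum of $1$ and the length of this shortest step. Modulo $2$, the step has length at most $h_i$. By Lemma A.1(1),
$$
\mathbb E\prod_{i\in A}h_i\le\mathbb E\prod_{a=1}^k\min\{|Y_a|,1\}^{1/n}\lesssim\tau^k. \tag{B.2}
$$

**Step 2 (Proof of part 1).** Take $v=f$ and $k=n$. The remaining mixed difference has norm at most $\|\partial_Af\|_p\prod_{i\in A}h_i$. By (B.1), (B.2) and Hölder's inequality,
$$
\|(\mathrm{Id}-T_\tau)^nf\|_p^{\bar p}\lesssim\tau^n\sum_{|A|\le n}\|\partial_Af\|_p^{\bar p}\lesssim(\Theta\tau)^n .
$$

**Step 3 (Proof of part 2).** Take $k=n-1$ and $v=\partial_jf$, which is odd in $x_j$ and even in the other variables. Directions $i\ne j$ are treated as before.

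For direction $j$, note that the odd periodic extension of $w\in W^{1,p}(0,1)$ has supremum norm and total variation at most $C\|w\|_{W^{1,p}}$. Hence
$$
\|\Delta_hw\|_p^p\le\|\Delta_hw\|_\infty^{p-1}\|\Delta_hw\|_1\lesssim|h|\,\|w\|_{W^{1,p}}^p .
$$
The $p$-th power of the norm of the mixed difference is therefore at most
$$
C\Big(\|\partial_A\partial_jf\|_{L^p(\Omega)}^p+\|\partial_{A\setminus\{j\}}\partial_jf\|_{L^p(\Omega)}^p\Big)\prod_{i\in A}h_i .
$$
This gives $\|(\mathrm{Id}-T_\tau)^{n-1}\partial_jf\|_p^p\lesssim\tau^{n-1}\|\partial_jf\|_{W^{n-1,p}}^p$. Finally, $\sum_j\|\partial_jf\|_{W^{n-1,p}}^p\le n$. ∎

### B.2 Sparsity of the spectrum

The next lemma is the point at which the dimension disappears. It is an analogue on the torus of [11, Theorem 1.2], with an error that may be polynomially small and that scales with the size of the function. The combination of random partitions, restrictions and hypercontractivity comes from [4, 11]. The base case is Friedgut's argument [7].

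**Lemma B.2.** Let $1<p<2$, $R\ge2$ and $e^{-R}\le\eta\le1/R$. For every $u\in W^{1,p}(\mathbb T^d)$ with values in $[0,1]$, there is $\Lambda\subset\Gamma_R$ with $|\Lambda|\le\eta^{-CR}$ and
$$
\sum_{\xi\in\Gamma_R\setminus\Lambda}|\hat u(\xi)|^2\le\eta\,\mathcal N(u)^2,\qquad\text{where}\quad\mathcal N(u)^2:=\|u\|_2^2+\mathcal E(u).
$$

*Proof.* Put $\ell=\log(1/\eta)$, and let $L$ be the least power of two with $L\ge R/\ell$. Then $L\le2R/\ell\le3/\eta$. Set $H=(6/\eta^3)^{1/\alpha}$ and $\delta=\eta^2/20$. Both $\log H$ and $\log(1/\delta)$ are at most $C\ell$.

**Step 1 (A balanced partition).** Assign each coordinate independently and uniformly to one of $L$ blocks. Call $\xi$ *balanced* if its restriction $\xi_B$ to every block $B$ satisfies $\omega(\xi_B)\le H$. For $\xi\in\Gamma_R$,
$$
\mathbb E\,\omega(\xi_B)^\alpha=\prod_i\Big(1+\frac{(1+|\xi_i|)^\alpha-1}L\Big)\le e^{R/L}\le\frac1\eta .
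$$
So $\xi$ is unbalanced with probability at most $L/(\eta H^\alpha)\le\eta/2$. Fix a partition for which the unbalanced $\xi\in\Gamma_R$ contribute at most $\frac\eta2\|u\|_2^2$ to $\sum|\hat u(\xi)|^2$.

For a union $B$ of blocks, let $P_B$ be the projection onto the balanced frequencies in the variables of $B$. We prove the following by induction on $k$.

*Claim.* There are integers $N_k$ with $\log N_k\le C2^k(\ell^2+k\ell)$ and the following property. If $B$ is a union of $2^k$ blocks and $v\in W^{1,p}(\mathbb T^B)$ takes values in $[0,1]$, then some $\Lambda\subset\mathbb Z^B$ with $|\Lambda|\le N_k$ satisfies
$$
\|(\mathrm{Id}-\Pi_\Lambda)P_Bv\|_2\le\delta_k\,\mathcal N(v),\qquad\delta_k:=(3\cdot2^k-2)\delta .
$$

**Step 2 (One block).** If $\mathcal E(v)>\delta^{-2}$, take $\Lambda=\emptyset$. Otherwise, for a parameter $\gamma>0$, let $J=\{i:\|\partial_iv\|_p>\gamma\}$, so that $|J|\le\delta^{-2}\gamma^{-p}$. Let $\Lambda$ consist of the balanced frequencies supported in $J$. By Lemma A.2(1) with $q=p$ and by (A.1),
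$$
\|(\mathrm{Id}-\Pi_\Lambda)P_Bv\|_2^2\le\sum_{i\notin J}\|P_B(v-E_iv)\|_2^2\le H^{2t}\sum_{i\notin J}\|\partial_iv\|_p^2\le H^{2t}\gamma^{2-p}\mathcal E(v).
$$
Choose $\gamma$ with $H^{2t}\gamma^{2-p}=\delta^2$. A balanced frequency on one block has at most $\log_2H$ nonzero entries, each of modulus at most $H$. Hence $|\Lambda|\le(1+2H|J|)^{\log_2H}\le\exp(C\ell^2)$.

**Step 3 (Doubling).** Let $B$ be the disjoint union of $B'$ and $B''$, each consisting of $2^k$ blocks. Write $v=v(x,y)$ accordingly, and put $v_y=v(\cdot,y)$.

Let $a_\xi(y)$ be the Fourier coefficient of $P_{B'}v_y$ at $\xi$ if it is among the $N_k$ largest in modulus, and zero otherwise. Ties are broken in a fixed order. We have $\int\mathcal N(v_y)^2dy\le\mathcal N(v)^2$, so the induction hypothesis gives
$$
\Big\|P_{B'}v-\sum_\xi a_\xi(y)e^{i\pi\xi\cdot x}\Big\|_2\le\delta_k\,\mathcal N(v). \tag{B.3}
$$
Put $c_\xi=\|P_{B''}a_\xi\|_2$. Balanced frequencies on $B''$ satisfy $\omega\le H^{2^k}$. Lemma A.2(1) with $q=4/3$ therefore gives $c_\xi\le H^{t2^k}\|a_\xi\|_{4/3}$.

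For each $y$, at most $N_k$ of the numbers $a_\xi(y)$ are nonzero. By Hölder's inequality,
$$
\sum_\xi\|a_\xi\|_{4/3}^{4/3}\le N_k^{1/3}\int\|v_y\|_2^{4/3}dy\le N_k^{1/3}\|v\|_2^{4/3}.
$$
Thus $|c|_{4/3}\le H^{t2^k}N_k^{1/4}\|v\|_2$.

Let $\Lambda'$ index the $N'=\lceil N_kH^{4t2^k}\delta^{-4}\rceil$ largest entries of $c$. By Stechkin's inequality, the remaining entries have $\ell^2$ norm at most $(N')^{-1/4}|c|_{4/3}\le\delta\|v\|_2$. Now apply $P_{B''}$ in (B.3). It follows that the part of $P_Bv$ whose $x$-frequency lies outside $\Lambda'$ has norm at most $(\delta_k+\delta)\mathcal N(v)$.

Exchanging $x$ and $y$ gives a set $\Lambda''$ in the same way. The set $\Lambda=\Lambda'\times\Lambda''$ has error at most $2(\delta_k+\delta)\mathcal N(v)=\delta_{k+1}\mathcal N(v)$. With $N_{k+1}=(N')^2$ we have $\log N_{k+1}\le2\log N_k+C2^k\ell$, which proves the claim.

**Step 4 (Conclusion).** Apply the claim to $u$ with $2^k=L$. Then $k\lesssim\ell$, so $\log N_k\lesssim L\ell^2\lesssim R\ell$. Moreover, $\delta_k^2\le(9\delta/\eta)^2\le\eta/2$. Adding the unbalanced frequencies from Step 1 gives the result for $\Lambda\cap\Gamma_R$. ∎

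## Appendix C: Upper bounds for approximations

We first approximate a smoothed function $T_\tau F$. Then we write $f$ as a sum of such functions and a small remainder. It suffices to achieve the error $C\varepsilon$, since rescaling $\varepsilon$ only changes the constants.

### C.1 Approximation of a smoothed function

Fourier truncation gives estimates in $L^2$, while we need them in $L^p$. We therefore cut $F$ into bounded slices, truncate the Fourier series of each slice, and threshold the result in the second hidden layer. For $p<2$, the threshold keeps the truncation error from spreading over the whole cube.

**Proposition C.1.** Let $R\ge2$, $e^{-R/4}\le\delta\le1/R$ and $0<\tau\le1$. Put $\kappa=\max\{\delta,e^{-\tau R/2}\}$ and
$$
N=\min\{|\Gamma_R|,\delta^{-CR}\}\ \text{ if }p<2,\qquad N=|\Gamma_R|\ \text{ if }p\ge2,
$$
with $C$ sufficiently large. Let $F$ be real and even with $\|F\|_p^p+\mathcal E(F)\le1$. Then there is a standard three-layer network $\Phi$ with $M(\Phi)\le(N/\delta)^C$ and
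$$
\|T_\tau F-R_\varrho(\Phi)\|_{L^p(\Omega)}\lesssim\kappa^c\|F\|_p+\delta. \tag{C.1}
$$
If $p<2$, then in addition
$$
\|\nabla(T_\tau F-R_\varrho(\Phi))\|_{L^p(\Omega)}\lesssim\tau^{-1/\alpha}\kappa^c. \tag{C.2}
$$

*Proof.* Treating positive and negative parts separately, we may assume $F\ge0$. Write $T=T_\tau$.

**Step 1 (Slices).** Choose $l_0\in\mathbb Z$ with $\delta/2<2^{l_0}\le\delta$. Then, with convergence in $W^{1,p}$,
$$
F=\min\{F,2^{l_0}\}+\sum_{l\ge l_0}2^lu_l,\qquad u_l=\min\{\varrho(2^{-l}F-1),1\}.
$$
The image of the first term under $T$ is bounded by $\delta$. Its gradient is bounded by $C\tau^{-1/\alpha}\delta$, by Lemma A.1(2). We discard this term.

Set $\mu_l=|\{F>2^l\}|+\delta^2\mathcal E(u_l)$, omitting the second summand if $p\ge2$. The gradients of the slices are supported on essentially disjoint sets, so $\sum_l2^{lp}\mathcal E(u_l)\le\mathcal E(F)$. Hence
$$
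\|u_l\|_2^2\le\|u_l\|_1\le\mu_l,\qquad\sum_l2^{lp}\mu_l\lesssim(\|F\|_p+\delta)^p\lesssim1. \tag{C.3}
$$

**Step 2 (First hidden layer).** There are sets $\Lambda_l\subset\Gamma_R$, invariant under sign changes, with $|\Lambda_l|\le N$ and
$$
\sum_{\xi\in\Gamma_R\setminus\Lambda_l}|\hat u_l(\xi)|^2\le\delta^2\mu_l .
$$
Indeed, we either take $\Lambda_l=\Gamma_R$ or apply Lemma B.2 with $\eta=\delta^4$. Closing a subset of $\Gamma_R$ under sign changes costs a factor of at most $2^R$.

Call $l$ *active* if $\mu_l>\delta^2/N$. By (C.3), there are at most $C\log(N/\delta)$ active indices. If $l$ is not active, then $\sum_{\xi\in\Lambda_l}|\hat u_l(\xi)|^2\le N\mu_l^2\le\delta^2\mu_l$, and we replace $\Lambda_l$ by the empty set. In all cases,
$$
\sum_{\xi\notin\Lambda_l}e^{-\tau\deg\xi}|\hat u_l(\xi)|^2\le(2\delta^2+e^{-\tau R})\mu_l\le3\kappa^2\mu_l. \tag{C.4}
$$

Put $w_l=Tu_l$. The function $\Pi_{\Lambda_l}w_l$ is a sum of at most $N$ terms $c_\xi\cos(\pi\xi\cdot x)$ with $|c_\xi|\le1$ and $|\xi|_1\le R^{1/\alpha}$. For active $l$, Remark 2.1 gives a standard two-layer realization $g_l$ with at most $(N/\delta)^C$ weights whose values and gradient differ from those of $\Pi_{\Lambda_l}w_l$ by at most $\delta^2/\sqrt N\le\kappa\sqrt{\mu_l}$. For the other $l$, put $g_l=0$.

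By (C.4) and Lemma A.1(3), we have on $\Omega$
$$
\|w_l-g_l\|_2\le3\kappa\sqrt{\mu_l},\qquad\|\nabla(w_l-g_l)\|_2\lesssim\tau^{-1/\alpha}\kappa\sqrt{\mu_l}. \tag{C.5}
$$

**Step 3 (Second hidden layer).** Put $\theta=\sqrt\kappa$ and $\psi(t)=\varrho(t-\theta)-\varrho(t-\theta-1)$. Define $\Phi$ by
$$
R_\varrho(\Phi)=\sum_{l\text{ active}}2^l\psi(g_l).
$$
It has the required size. It remains to bound $\sum_{l\ge l_0}2^le_l$, where $e_l=w_l-\psi(g_l)$.

Fix $l$ and drop the index. Recall that $0\le w\le1$ and $\|w\|_1\le\mu$. Pointwise,
$$
|e|\le1,\qquad0\le\psi(g)\le w+|g-w|^2/\theta,\qquad|e|\le\min\{w,\theta\}+|g-w| .
$$
By (C.5), the second estimate gives $\|e\|_1\lesssim\mu$, and the third gives $\|e\|_2^2\lesssim\theta\mu$. Hölder's inequality now yields, for every $1<q<\infty$,
$$
\|e\|_q\lesssim\kappa^{c(q)}\mu^{1/q}\qquad\text{with }c(q)>0 .
$$
Lemma A.3 and (C.3) prove (C.1).

**Step 4 (The gradient).** Let $1<q\le2$, and set
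$$
G=\{\theta<g<1+\theta\},\qquad B=\{|g-w|\ge\theta/2\}.
$$
Almost everywhere, $\nabla e=\mathbf 1_G\nabla(w-g)+\mathbf 1_{\Omega\setminus G}\nabla w$. By (C.5), $|B|\le36\kappa\mu$. Moreover,
$$
G\subset\{w>\theta/2\}\cup B,\qquad\Omega\setminus G\subset\{w\le2\theta\}\cup B .
$$
The first inclusion gives $|G|\lesssim\mu/\theta$. Hölder's inequality and (C.5) then give
$$
\|\mathbf 1_G\nabla(w-g)\|_q\lesssim(\mu/\theta)^{1/q-1/2}\,\tau^{-1/\alpha}\kappa\sqrt\mu\le\tau^{-1/\alpha}\kappa^{3/4}\mu^{1/q}.
$$
Since $0\le u\le1$, Lemma A.1(2) with exponent $\sqrt q$ shows that $|\nabla w|^q\lesssim\tau^{-q/\alpha}w^{\sqrt q}$. By the second inclusion,
$$
\int_{\Omega\setminus G}|\nabla w|^q\lesssim\tau^{-q/\alpha}\big(\theta^{\sqrt q-1}+\kappa\big)\mu .
$$
Thus $\|\nabla e\|_q\lesssim\tau^{-1/\alpha}\kappa^{c(q)}\mu^{1/q}$. For $p<2$, Lemma A.3 with $q_0=(1+p)/2$ and $q_1=2$ proves (C.2). ∎

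### C.2 Proof of Theorems 4.1 and 4.3

**Step 1 (Dyadic decomposition).** Let $r=2^J$ be the least power of two with $r\ge\Theta\varepsilon^{-\bar p/(n-s)}$. Note that $r\ge2$. For $0\le j\le J$, put $\tau_j=2^{-j}$ and $U_j=(\mathrm{Id}-T_{\tau_j})^n$.

Since $T_{\tau_{j-1}}=T_{\tau_j}^2$, we have $U_{j-1}-U_j=\big((\mathrm{Id}+T_{\tau_j})^n-\mathrm{Id}\big)U_j$. The polynomial in brackets has no constant term. The same is true of $\mathrm{Id}-U_0$ as a polynomial in $T_1$. Telescoping gives
$$
f=U_Jf+\sum_{j=0}^JT_{\tau_j}F_j, \tag{C.6}
$$
where $F_0$ is a fixed polynomial in $T_1$ applied to $f$. For $j\ge1$, $F_j$ is a fixed polynomial in $T_{\tau_j}$ applied to $U_jf$.

Put $\nu_j=(\Theta2^{-j})^{n/\bar p}$. By contractivity and Lemma B.1,
$$
\|F_j\|_p^p+\mathcal E(F_j)\lesssim1,\qquad\|F_j\|_p\lesssim\nu_j,\qquad\|U_Jf\|_p\lesssim\nu_J .
$$

We apply Proposition C.1 to a fixed multiple of each $F_j$, with $\tau=\tau_j$ and
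$$
R=C_1r\ \text{ if }s=0,\qquad R=C_1r\log r\ \text{ if }s>0,\qquad\delta=R^{-A}.
$$
Let $c\le1$ be the exponent in that proposition. First choose $A\ge1$ with $cA\ge n+1+1/\alpha$. Then choose $C_1\ge2A$ so large that $R\ge 2$ and $\delta\ge e^{-R/4}$ for every $r\ge2$. Let $\Phi$ be the resulting approximation of the sum in (C.6). It satisfies
$$
\log M(\Phi)\lesssim\log N+\log r. \tag{C.7}
$$

**Step 2 (The case $s=0$).** The $j$-th term has $\kappa\le\delta+e^{-2^{J-j}}$. By (C.1),
$$
\|f-R_\varrho(\Phi)\|_p\lesssim\nu_J+\nu_J\sum_{j=0}^Je^{-c2^{J-j}}2^{(J-j)n/\bar p}+(J+1)\delta^c\lesssim\nu_J\le\varepsilon .
$$
Here we used $(J+1)\delta^c\le r^{-n}\le\nu_J$.

If $p<2$, the definition of $N$ and (A.2) give $\log N\lesssim\min\{d,r\}\log r$. With (C.7), this proves Theorem 4.1(1).

If $p\ge2$, then (A.2) gives $\log N\lesssim r\log(e+d/r)$. For $d>\varepsilon^{-p/n}$ we have $D\le r\le2D$ and $D<d$. This proves Theorem 4.3.

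**Step 3 (The case $s>0$ and $p<2$).** Now $\kappa\le r^{-A}$ for every $j$. By the choice of $A$, the errors in (C.1) and (C.2) sum to at most $Cr^{-n}$.

Since $p<2$, Lemma B.1(2) gives $\|\nabla U_Jf\|_p\le\mathcal E(U_Jf)^{1/p}\lesssim r^{-(n-1)/p}$. Hence
$$
\|f-R_\varrho(\Phi)\|_p\lesssim r^{-n/p},\qquad\|f-R_\varrho(\Phi)\|_{1,p}\lesssim r^{-(n-1)/p}.
$$
By (3.1), the error in $\|\cdot\|_{s,p}$ is at most $Cr^{-(n-s)/p}\le C\varepsilon$. Finally, $\log N\lesssim\min\{d\log r,\ r\log^2r\}$, which proves Theorem 4.1(2). ∎

### C.3 Proof of Theorem 4.2

Here every partial derivative has to be approximated relative to its own size. We achieve this by assigning each frequency to the least important variable that it involves.

We may assume $n=2$, so that $1/\alpha=4$. Put $\tau=\varepsilon^p$ and $T=T_\tau$, and let $q=p+c\tau<2$ be the exponent from Lemma A.2(2). We call a positive number *moderate* if its logarithm has modulus at most $\varepsilon^{-C}$.

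**Step 1 (Martingale decomposition).** Put $b_i=\|\partial_if\|_{W^{1,p}}$, so that $\sum_ib_i^p\le2$. Order the variables so that $b_1\ge\dots\ge b_d$.

A function on $\mathbb T^d$ has *type $i$* if it depends only on $x_1,\dots,x_i$ and has mean zero in $x_i$. Derivatives and Fourier multipliers preserve the type. Functions $v_i$ of types $i=1,\dots,d$ are martingale differences. Applying (A.4) to each partial derivative therefore gives
$$
\mathcal E\Big(\sum_iv_i\Big)\lesssim\sum_i\mathcal E(v_i). \tag{C.8}
$$

Write $f=\int f+\sum_iu_i$, where $u_i=(\mathrm{Id}-E_i)E_{i+1}\cdots E_df$ has type $i$. The same decomposition, with (A.1) and (A.4), shows that $\|v\|_p^p\lesssim\mathcal E(v)$ for every $v$ of mean zero. Our approximation will have the same mean as $f$, so we only need to estimate $\mathcal E$.

Put $a_{ij}=\|\partial_ju_i\|_p$. Then $a_{ij}=0$ for $j>i$, and $a_{ii}\le\|\partial_if\|_p$. For $j<i$, (A.1) gives $a_{ij}\le\|\partial_i\partial_jf\|_p$. Hence
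$$
\|u_i\|_p\le b_i,\qquad\sum_ja_{ij}^p\le b_i^p,\qquad\sum_ia_{ij}^p\le b_j^p. \tag{C.9}
$$
Indices with $b_i=0$ contribute nothing and are omitted.

**Step 2 (Truncation of values).** Let $K=\varepsilon^{-q/(q-p)}$, which is moderate. Let $\chi_i$ be the truncation to $[-Kb_i,Kb_i]$, and put
$$
w_i=(\mathrm{Id}-E_i)\chi_i(Tu_i),\qquad z_i=Tw_i .
$$
Both functions have type $i$. The set $\{|Tu_i|>Kb_i\}$ has measure at most $K^{-p}$. Moreover, $|\nabla Tu_i|_p\le T(|\nabla u_i|_p)$ pointwise, and the right-hand side has $L^q$ norm at most $b_i$. By Hölder's inequality,
$$
\mathcal E(Tu_i-w_i)^{1/p}\le2K^{-(1-p/q)}b_i=2\varepsilon b_i .
$$
Lemma B.1(2) gives $\mathcal E(f-T^2f)\lesssim\varepsilon^p$. With (C.8), we obtain
$$
\mathcal E\Big(f-\sum_iz_i\Big)\lesssim\varepsilon^p. \tag{C.10}
$$

We have $\|w_i\|_\infty\le2Kb_i$ and $\|\partial_jw_i\|_p\le2a_{ij}$. Lemmas A.1(2) and A.2(2) give $\|\partial_jz_i\|_\infty\lesssim\tau^{-4}Kb_i$ and $\|\partial_jz_i\|_q\le2a_{ij}$. Hence there is a moderate $K_1\ge1$ with
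$$
\|\partial_jz_i\|_2^2\le K_1b_i^{2-q}a_{ij}^q. \tag{C.11}
$$

**Step 3 (Truncation of frequencies).** Define moderate numbers $\gamma_0$ and $\zeta$ by $K_1\gamma_0^{q-p}=\varepsilon^2$ and $\zeta=\varepsilon^2\gamma_0^p$.

For parameters $\gamma>0$ and $R\ge1$, let $J_i=\{j:a_{ij}>\gamma b_i\}$, so that $|J_i|\le\gamma^{-p}$. Let $\Lambda_i$ consist of the frequencies in $\Gamma_R$ supported in $J_i$. Put $g_i=\Pi_{\Lambda_i}z_i$ and $e_i=z_i-g_i$.

We treat the frequencies outside $\Gamma_R$ by Lemma A.1(3), and those inside by (C.9) and (C.11). This gives
$$
\|\nabla e_i\|_2^2\lesssim\tau^{-8}e^{-\tau R}\|w_i\|_2^2+R^8\sum_{j\notin J_i}\|\partial_jz_i\|_2^2\lesssim\big(\tau^{-8}e^{-\tau R}K^2+R^8K_1\gamma^{q-p}\big)b_i^2 .
$$
We can thus choose $R\le\varepsilon^{-C}$, and then a moderate $\gamma$, such that $\|\nabla e_i\|_2^2\le\zeta b_i^2$.

We claim that for all $i,j$,
$$
\|\partial_je_i\|_2^2\le\varepsilon^2b_i^{2-p}a_{ij}^p .
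$$
If $a_{ij}\le\gamma_0b_i$, this follows from $\|\partial_je_i\|_2\le\|\partial_jz_i\|_2$ and (C.11). Otherwise it follows from the bound $\zeta b_i^2$.

For fixed $j$, the functions $\partial_je_i$ are orthogonal and vanish for $i<j$. For $i\ge j$ we have $b_i\le b_j$. By (C.9),
$$
\Big\|\partial_j\sum_ie_i\Big\|_2^2\le\varepsilon^2b_j^{2-p}\sum_ia_{ij}^p\le\varepsilon^2b_j^2 .
$$
Since $\|\cdot\|_p\le\|\cdot\|_2$, we conclude that
$$
\mathcal E\Big(\sum_ie_i\Big)\le2\varepsilon^p. \tag{C.12}
$$

**Step 4 (The network).** We have $|\Lambda_i|\le N:=(1+2R^4\gamma^{-p})^R$, and $N$ is moderate. Each $g_i$ is a sum of terms $c_\xi\cos(\pi\xi\cdot x)$ with $|c_\xi|\le2Kb_i$ and $|\xi|_1\le R^4$. In each term, $\xi_i\neq0$ and $\xi_j=0$ for $j>i$.

Replace $\cos(\pi\,\cdot)$ by $\mathsf c_m$ to obtain $\tilde g_i$. By the symmetries of $\mathsf c_m$ and of the coefficients, $\tilde g_i$ is even and has type $i$. For a moderate $m$,
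$$
\mathcal E(g_i-\tilde g_i)^{1/p}\le CNKR^4b_i/m\le\varepsilon b_i .
$$
By (C.8), (C.10) and (C.12), the function $\int f+\sum_i\tilde g_i$ is within $C\varepsilon$ of $f$ in $W^{1,p}(\Omega)$. By Remark 2.1, it is realized by a standard two-layer network with at most $CdNmR^8\le d\exp(\varepsilon^{-C})$ weights. ∎

## Appendix D: Lower bounds for approximations

As in [8, 14, 21], we rely on bounds for the VC dimension and the pseudo-dimension. We use them to build a small net for the networks, and then show that a random trigonometric polynomial is far from this net.

**Lemma D.1.** Let $A\ge1$ and $M\ge1$. Consider the realizations on $(0,1)^m$ of all networks with at most $M$ weights, truncated to $[-A,A]$. This class has a $1/4$-net in $L^1$ with at most
$$
\exp\big(C_A(M^2+M\log(m+M))\big)
$$
elements.

*Proof.* At most $M$ hidden neurons have a nonzero outgoing weight. After deleting the others, at most $(m+M+2)^{CM}$ connection patterns remain.

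By [1, Theorem 8.4], a class with $P$ real parameters that is evaluated with $t$ arithmetic operations and comparisons has VC dimension at most $4P(t+2)$. Each pattern therefore gives a class of pseudo-dimension $V\lesssim M^2$.

By Haussler's theorem [9], a $[0,1]$-valued class of pseudo-dimension $V$ has a $\delta$-net with at most $e(V+1)(2e/\delta)^V$ elements in $L^1$ of any probability measure. Rescale and take the union over all patterns. ∎

Let $\lambda=\lfloor c_1\varepsilon^{-1/(n-s)}\rfloor$, where the constant $c_1>0$ is chosen in the next proof. We take $\varepsilon_0$ so small that $\lambda\ge2$ and $\mathcal M_s(\varepsilon,d)\ge1$ for $\varepsilon<\varepsilon_0$. The latter is possible by (3.1), because the constant function $1$ lies in $\mathcal F_{n,d,p}$.

**Proposition D.2.** Let $k\ge1$ and $w\ge2$ be integers with $kw\le d-1$ and $kw^{1-p/2}\le\lambda^p$. Then $\mathcal M_s(\varepsilon,d)\ge c\,w^{k/2}$.

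*Proof.* Put $M=\mathcal M_s(\varepsilon,d)$, $m=kw$ and $N=w^k$. Note that $m\le N$.

**Step 1 (A random polynomial).** Split the first $m$ coordinates into $k$ groups of size $w$. Let $\Xi$ consist of the $N$ vectors in $\{0,1\}^m$ that have exactly one entry $1$ in each group. With independent standard Gaussian coefficients, define
$$
G(x)=N^{-1/2}\sum_{\xi\in\Xi}\big(\gamma_\xi\cos(2\pi\xi\cdot x)+\gamma'_\xi\sin(2\pi\xi\cdot x)\big).
$$
Each value $G(x)$ is standard Gaussian.

If the multi-index $\beta$ has $i$ nonzero entries, then $\partial^\beta G(x)$ is a centered Gaussian with variance at most $(2\pi)^{2|\beta|_1}w^{-i}$. There are at most $Cm^i$ such multi-indices of order at most $n$. Therefore
$$
\mathbb E\sum_{|\beta|_1=j}\|\partial^\beta G\|_p^p\lesssim\sum_{i=0}^j(kw^{1-p/2})^i\lesssim\lambda^{jp}\qquad(0\le j\le n).
$$
By Markov's inequality, with probability at least $1/2$,
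$$
\sum_{|\beta|_1=j}\|\partial^\beta G\|_p^p\le C\lambda^{jp}\qquad\text{for all }0\le j\le n. \tag{D.1}
$$

**Step 2 (Passing to a difference).** Suppose that (D.1) holds. For a small constant $a>0$, the function
$$
f(x)=a\lambda^{-n}\cos(\pi\lambda x_d)\,G(x_1,\dots,x_m)
$$
belongs to $\mathcal F_{n,d,p}$. Let $\Phi$ approximate it to accuracy $\varepsilon$ with at most $M$ weights.

For $h=\mathbf e_d/\lambda$ we have $\Delta_hf=-2f$. By (3.2),
$$
\|2f+\Delta_hR_\varrho(\Phi)\|_{L^p(\Omega\cap(\Omega-h))}\lesssim\lambda^{-s}\varepsilon .
$$
The set of $x_d\in(0,1-1/\lambda)$ with $|\cos(\pi\lambda x_d)|\ge1/2$ has measure at least $1/3$. By Fubini's theorem, we can freeze $x_{m+1},\dots,x_d$, with $x_d$ in this set, so that the same estimate holds on $(0,1)^m$ with a larger constant.

After rescaling the output, we obtain a network $\Psi$ with at most $2M$ weights and
$$
\|G-R_\varrho(\Psi)\|_1\le C\lambda^{n-s}\varepsilon\le\tfrac18 .
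$$
The last inequality determines our choice of $c_1$.

Since $\|G\|_p\le C$ and $p>1$, truncating $G$ at a sufficiently large constant $A$ changes it by at most $1/8$ in $L^1$. Truncation is a contraction. Hence $G$ lies within $L^1$ distance $1/2$ of the net from Lemma D.1 for $2M$ weights.

**Step 3 (Small ball estimate).** For a fixed $g\in L^1$, we have $\mathbb E\|G-g\|_1\ge\sqrt{2/\pi}>3/4$. By orthogonality, $\|G-g\|_1$ is a $(2N)^{-1/2}$-Lipschitz function of the Gaussian coefficients. Gaussian concentration gives
$$
\mathbb P\big(\|G-g\|_1\le\tfrac12\big)\le e^{-N/16}.
$$
A union bound over the net yields
$$
\tfrac12\le\exp\big(C(M^2+M\log(N+M))-N/16\big).
$$
Since $M\ge1$, this implies $M\ge c\sqrt N$. ∎

**Proof of Theorem 4.4.** For part 1, take $w=2$ and $k=\lfloor\frac12\min\{\lambda^p,d-1\}\rfloor$. If $k=0$, then $d\le2$ and the claim is trivial. Otherwise $k\ge cD$, and Proposition D.2 gives $\mathcal M_s(\varepsilon,d)\ge c\,2^{k/2}$.

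For part 2, take $k=\lfloor c_2D\rfloor$ with a small constant $c_2$. If $k=0$ and $\varepsilon_0$ is small enough, then $D=d<1/c_2$, and the claim is again trivial. Otherwise $k\ge c_2D/2$, and we put $w=\lfloor(d-1)/k\rfloor$. For small $c_2$ we have $w\ge d/(2k)\ge ed/D$, and
$$
kw^{1-p/2}\le\big(2k\,d^{2/p-1}\big)^{p/2}\le\big(2c_2\,\varepsilon^{-2/(n-s)}\big)^{p/2}\le\lambda^p .
$$
Proposition D.2 gives the claim.

For part 3, let $f(x)=\frac12d^{-1/p}\sum_i(x_i-\frac12)$. Then $\|f\|_p\le\|f\|_2\le\frac12$ and $\mathcal E(f)=2^{-p}$, so $f\in\mathcal F_{n,d,p}$. A network with at most $d/2$ weights ignores at least $d/2$ variables. Its error in $\|\cdot\|_{W^{1,p}}$ is therefore at least $2^{-1-1/p}>1/4$, and we may assume $\varepsilon_0\le1/4$. ∎

## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

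[2] T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.* 211, 2016.

[3] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[4] J. Bourgain and G. Kalai. Influences of variables and threshold intervals under group symmetries. *Geom. Funct. Anal.* 7, 1997.

[5] R. Bouyrie. An unified approach to the junta theorem for discrete and continuous models. Preprint, 2017.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[7] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

[8] I. Gühring, G. Kutyniok and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. arXiv:1902.07896, 2019.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

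[10] D. Hsu, C. Sanford, R. A. Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

[11] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier–entropy conjecture? arXiv:1911.10579, 2019.

[12] T. Kühn, S. Mayer and T. Ullrich. Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.* 54, 2016.

[13] T. Kühn, W. Sickel and T. Ullrich. Approximation numbers of Sobolev embeddings: sharp constants and tractability. *J. Complexity* 30, 2014.

[14] V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* 15, 1999.

[15] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[16] E. Novak and H. Woźniakowski. Approximation of infinitely differentiable multivariate functions is intractable. *J. Complexity* 25, 2009.

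[17] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.

[18] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24, 2023.

[19] Yahong Yang, Haizhao Yang and Yang Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. *NeurIPS*, 2023.

[20] Yunfei Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
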